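# Summing over Markov Equivalence Classes with Score-Equivalent Weights: Exact Counting and Exponential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network model is a Markov equivalence class of directed acyclic graphs (DAGs). The known single-exponential algorithms for model averaging sum over node orders or over DAGs, and so count a model on $n$ nodes up to $n!$ times. We give what are, to our knowledge, the first single-exponential algorithms that count each class once. They apply to all nonnegative, modular, score-equivalent weights, with no bound on the indegree. First, the weighted sum over classes can be computed exactly in $O(n^2 3^n)$ arithmetic operations. Second, after $2^{n+O(\log^2 n)}$ preprocessing, a relaxation Monte Carlo scheme draws exact samples of classes in $O(1.62^n)$ expected time each and approximates the sum. For general weights of this kind, approximating the sum requires $\Omega(2^n)$ time.

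## 1 Introduction

Two DAGs are *Markov equivalent* if they encode the same conditional independences. The statistical model is thus the equivalence class, and Madigan et al. (1996) proposed to carry out Bayesian model averaging over classes rather than DAGs. This paper concerns the cost of doing so with guarantees.

The fast algorithms average over larger spaces. Dynamic programming (DP) over node orders takes $2^n n^{O(1)}$ time (Koivisto and Sood 2004), but counts each DAG once per linear extension. Correcting this bias is one reason to count linear extensions (Niinimäki, Parviainen, and Koivisto 2016). One can instead sum over DAGs in $O(3^n n)$ time (Tian and He 2009) or $O(2.985^n)$ time (Koivisto and Röyskö 2020). DAGs can also be sampled exactly (Talvitie, Vuoksenmaa, and Koivisto 2019), in $O(2.829^n)$ expected time (Harviainen and Koivisto 2024). These methods still count each class once per member.

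The size of a class is computable in polynomial time (Wienöbst, Bannach, and Liśkiewicz 2021), but correcting for it by rejection can take about $n!$ trials per sample. Methods that work directly with classes include Markov chains (Madigan et al. 1996; He, Jia, and Yu 2013) and enumeration of the best classes (Chen and Tian 2014). We know of no earlier algorithm that computes the weighted sum over classes, or approximates it within a constant factor, in $2^{O(n)}$ time in the worst case.

Our starting point is the relaxation Monte Carlo scheme of Talvitie et al. (2018) for counting linear extensions. It solves a relaxed problem by exponential-time DP and estimates the excess by sampling. Its authors ask whether other problems admit such schemes. We construct one, with worst-case guarantees, that removes both the linear extension bias and the class size bias.

For modular, score-equivalent weights, we obtain two results. Theorem 1 computes the sum over classes exactly in $O(n^2 3^n)$ operations, using an alternating sum in which every class contributes once. Theorem 2 samples classes exactly, and approximates the sum to any fixed accuracy, in $2^{n+O(\log^2 n)}$ expected time. This is nearly linear in the size of a general input.

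Section 2 fixes the terminology. Section 3 gives the exact algorithm, and Section 4 gives the Monte Carlo scheme and a lower bound.

## 2 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$. We write $X+v$ for $X\cup\{v\}$ and $X-v$ for $X\setminus\{v\}$. A DAG $G$ on $V$ is given by its parent sets $G_v$. Its *skeleton* is the underlying undirected graph. A *v-structure* is a pair of arcs $x\to v\leftarrow y$ with $x$ and $y$ nonadjacent. An arc $u\to v$ is *covered* if $G_v=G_u+u$. We use three known facts.

- Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl 1990).
- Reversing a covered arc yields an equivalent DAG, and any two equivalent DAGs are connected by such reversals (Chickering 1995).
- From the skeleton and v-structures of a class, a member can be computed in deterministic polynomial time (Dor and Tarsi 1992).

The input is a table of weights $w_v(P)\ge0$ for $v\in V$ and $P\subseteq V-v$. It defines the *modular* weight $w(G)=\prod_v w_v(G_v)$. We assume throughout that $w$ is *score equivalent*: it has a common value $w(\mathcal C)$ on the members of each class $\mathcal C$. Examples are the BDeu and BGe scores, multiplied by any factor $\prod_v\rho(|G_v|)$. Our target is

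$$Z=\sum_{\mathcal C}w(\mathcal C).$$

An *$(\epsilon,\delta)$-approximation* is an estimate $\bar Z$ with $(1+\epsilon)^{-1}<\bar Z/Z<1+\epsilon$ with probability at least $1-\delta$. Arithmetic operations and biased coin flips have unit cost. For integer weights, the bit cost is larger by a factor polynomial in $n$ and the bit length.

### Block DAGs

A *block DAG* $F$ is a partition of the nodes into nonempty *blocks*, with a *parent set* $P(B)$ for each block $B$. We require an *admissible order* of the blocks, one in which each $P(B)$ lies in the union of the earlier blocks. The *family* of $B$ is $K(B)=P(B)\cup B$, and $|F|$ is the number of blocks.

A *resolution* of $F$ is obtained by ordering each block linearly and giving $v\in B$ the parents $P(B)$ together with its predecessors in $B$. This is a DAG, and swapping two consecutive nodes of a block reverses a covered arc. Hence all resolutions lie in one class, to which we say that $F$ *belongs*.

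A block $B$ *captures* a set $S$ if $S\subseteq K(B)$ and $S\cap B\neq\emptyset$. Suppose that distinct blocks $B$ and $B'$ both capture $S$. Then $\emptyset\ne S\cap B\subseteq P(B')$, so $B$ precedes $B'$ in an admissible order. By symmetry $B'$ precedes $B$, a contradiction. Since every block captures its own family, we have:

**Proposition 1.** *In a block DAG, each set is captured by at most one block. In particular, distinct blocks have distinct families.*

## 3 Exact Summation

We first replace each class by a signed sum of block DAGs. We then evaluate the resulting sum by DP.

### An Alternating Sum

Give a block DAG $F$ on $n$ nodes the sign $(-1)^{n-|F|}$. We show by induction on the number of nodes that the signs of the block DAGs belonging to a class $\mathcal C$ sum to one. This is clear for one node.

Fix $G^0\in\mathcal C$ and a sink $s$ of $G^0$, and let $N=G^0_s$. Let $\mathcal C'$ be the class of $G^0-s$. For $F$ belonging to $\mathcal C$, form $F-s$ by deleting $s$ from its block and from all parent sets, dropping the block if it becomes empty. Induced subgraphs of equivalent DAGs are equivalent, so $F-s$ belongs to $\mathcal C'$.

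Now fix $F'$ belonging to $\mathcal C'$, and let $P$ and $K$ refer to $F'$. Put $N_0=N$. For $i=1,2,\dots$, as long as $F'$ has a block $B_i$ with $K(B_i)=N_{i-1}$, put $N_i=P(B_i)$. These blocks are unique by Proposition 1, and the sets $N_i$ strictly decrease. Let $t\ge0$ be the number of blocks found. Define the following extensions of $F'$.

- $F_i$, for $0\le i\le t$: add the block $\{s\}$ with parent set $N_i$, and add $s$ to the parent sets of $B_1,\dots,B_i$.
- $F_i^*$, for $1\le i\le t$: add $s$ to the block $B_i$, and to the parent sets of $B_1,\dots,B_{i-1}$.

**The extensions belong to $\mathcal C$.** An admissible order of $F'$ lists $B_t,\dots,B_1$ in this order, so it remains admissible for $F_i^*$. For $F_i$, insert $\{s\}$ just before $B_i$, or last if $i=0$.

A resolution of $F_0$ is a member of $\mathcal C'$ with $s$ added as a sink with parents $N$. It has the skeleton and v-structures of $G^0$, so $F_0$ belongs to $\mathcal C$. Next, $F_i^*$ shares a resolution with $F_{i-1}$, obtained by placing $s$ last in its block. It also shares one with $F_i$, obtained by placing $s$ first. Thus all $2t+1$ extensions belong to $\mathcal C$.

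**There are no others.** Let $F$ belong to $\mathcal C$ with $F-s=F'$. Take a resolution $G$ of $F$ with $s$ first in its block, and the topological order of $G$ given by an admissible order. Every child $c$ of $s$ in $G$ has two properties.

1. It is adjacent to every other $x\in N$. Otherwise $x\to s\leftarrow c$ would be a v-structure of $G^0$ but not of $G$.
2. Every parent $x\ne s$ of $c$ lies in $N$. Otherwise $s\to c\leftarrow x$ would be a v-structure of $G$ but not of $G^0$.

Hence $G_c-s$ consists of exactly the nodes of $N$ that precede $c$.

The children of $s$ form a union of blocks of $F'$, say $A_j,\dots,A_1$ in topological order. Thus $N=G_s\cup A_j\cup\dots\cup A_1$. Taking for $c$ the first node of $A_i$ gives

$$P(A_i)=G_s\cup A_j\cup\dots\cup A_{i+1}.$$

So $K(A_1)=N$ and $K(A_{i+1})=P(A_i)$. It follows that $j\le t$, that $A_i=B_i$ for all $i\le j$, and that $G_s=N_j$. If $s$ is alone in its block, then $F=F_j$. Otherwise it shares its block with $A_j$, and $F=F_j^*$.

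The $t+1$ extensions $F_i$ have the sign of $F'$, and the $t$ extensions $F_i^*$ have the opposite sign. Together they contribute the sign of $F'$, which completes the induction.

**Proposition 2.** *For every Markov equivalence class $\mathcal C$ on $n$ nodes,*

$$\sum_{F\text{ belongs to }\mathcal C}(-1)^{n-|F|}=1.$$

### Dynamic Programming

For disjoint sets $B\neq\emptyset$ and $P$, let

$$w(B,P)=\prod_{v\in B}w_v\bigl(P\cup\{u\in B:u<v\}\bigr).$$

For $U\subseteq V$, define

$$Z(U)=\sum_{F\text{ on }U}\ \prod_{B\in F}(-1)^{|B|-1}\,w(B,P(B)),\qquad Z(\emptyset)=1.$$

When $U=V$, the factors $w(B,P(B))$ multiply to the weight of a resolution of $F$, which is the weight of its class. Proposition 2 therefore gives $Z(V)=Z$.

We compute $Z(U)$ by inclusion–exclusion over sinks, as Robinson (1973) and Tian and He (2009) do for DAGs. Call a block a *sink* if it meets no parent set. If $U\ne\emptyset$, every $F$ on $U$ has a sink, so $(-1)^{|M|}$ sums to zero over the sets $M$ of its sinks.

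Let $S$ be the union of the blocks outside $M$. A pair $(F,M)$ then amounts to a block DAG on $S$ and a partition of $U\setminus S$, each of whose blocks has an arbitrary parent set within $S$. Put

$$g_S(B)=(-1)^{|B|}\sum_{P\subseteq S}w(B,P),\qquad E_S(T)=\sum_{\pi}\prod_{B\in\pi}g_S(B),$$

where $\pi$ runs over the partitions of $T$, and $E_S(\emptyset)=1$. We obtain

$$Z(U)=-\sum_{S\subsetneq U}Z(S)\,E_S(U\setminus S).\tag{1}$$

As a check, with unit weights (1) gives $1,2,11,185,8782$ for one to five nodes. These are the known numbers of classes (Gillispie and Perlman 2002).

**Running time.** On a ground set of size $j$, all subset sums of a function can be computed in $O(j2^j)$ operations. The subset convolution $T\mapsto\sum_{A\subseteq T}f(A)f'(T\setminus A)$ can be computed in $O(j^22^j)$ ring operations (Björklund et al. 2007).

All values $w(B,P)$ take $O(n3^n)$ operations. So do all values $g_S(B)$, by one subset sum computation on $V\setminus B$ for each $B$. For $x\notin S$ and $T\subseteq\{u\notin S:u<x\}$, singling out the block of $x$ gives

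$$E_S(T+x)=\sum_{A\subseteq T}g_S(A+x)\,E_S(T\setminus A).$$

This is one subset convolution for each $x$, taken in increasing order. The ground set grows by one element each time, so $E_S$ costs $O(n^22^{n-|S|})$ operations. The sum over $S$ is $O(n^23^n)$, and (1) adds $O(3^n)$.

**Theorem 1.** *For modular, score-equivalent weights on $n$ nodes, the sum $Z$ over Markov equivalence classes can be computed exactly in $O(n^23^n)$ additions, subtractions, and multiplications.*

The indicator that two given nodes are nonadjacent is modular and constant on classes. So is the indicator of a given v-structure. The posterior probability of either event can therefore be computed within the same bound.

We can also count the classes with a given skeleton $H$ in $3^nn^{O(1)}$ time. Let $w_v(P)=z^{|P|}$ if $P$ consists of neighbors of $v$ in $H$, and $w_v(P)=0$ otherwise, and extract the coefficient of $z^{|E(H)|}$ in $Z$.

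## 4 Relaxation Monte Carlo

To lower the base from 3 to 2, we give up cancellation and allow each class several representatives. Since proposals will take polynomial time after the DP, we can afford exponentially many representatives, provided that the base stays below 2. Let $\varphi=(1+\sqrt5)/2$.

### Sorted DAGs

Call a DAG *sorted* if every covered arc $u\to v$ has $u<v$. Reversing an offending covered arc lowers the number of arcs that point to a smaller node. So every class has a sorted member, and one can be found in polynomial time. We show that a class has at most $\varphi^n$ of them.

**Reduced block DAGs.** Call a block DAG *reduced* if no parent set equals a family. Given a sorted $G$, start with singleton blocks. Whenever $P(B')=K(B)$, merge the two blocks into one with parent set $P(B)$, placed at the position of $B$. The result is a block DAG that still has $G$ as a resolution.

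The merging ends with a reduced block DAG. Consecutive nodes of a block are joined by a covered arc of $G$, so $G$ orders every block increasingly. Thus the reduced block DAG determines $G$, and it suffices to bound the number of reduced block DAGs belonging to a class $\mathcal C$.

Consider the function

$$m(S)=|\{v:G_v+v=S\}|-|\{v:G_v=S\}|,$$

which is, up to normalization, the standard imset of Studený (2005). The two ends of a covered arc $u\to v$ with $G_u=P$ contribute $+1$ at $P+u+v$ and $-1$ at $P$, both before and after reversal. So $m$ depends only on $\mathcal C$.

In a resolution, the contributions of a block $B$ telescope to $+1$ at $K(B)$ and $-1$ at $P(B)$. In a reduced block DAG nothing further cancels. Hence all reduced block DAGs belonging to $\mathcal C$ have the same set of families and the same multiset of parent sets. They differ only in how the two are matched.

**Identification by questions.** Knowing $\mathcal C$, we identify an unknown reduced $F$ by yes–no questions. Initially all families and their blocks are *open*. For an open family $K$, let $S(K)$ be the set of its nodes that lie in another open family. Repeat the following until no family is open:

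> By a fixed rule, choose an open $K$ with $S(K)\ne K$ such that the pair $(K,S(K))$ has not been used. Ask whether the block with family $K$ has parent set $S(K)$. If so, close $K$ and its block.

We maintain that the parent sets of open blocks lie within the union of the open blocks. This implies $P(B)\subseteq S(K(B))$ for every open $B$, with equality exactly when $B$ meets no other open family. Closing such a block preserves the invariant.

The last open block in an admissible order satisfies this equality. Its question has not been asked, since the answer would have closed it. So a question is always available, and the procedure identifies $F$.

The sets $S(K)$ only shrink. The sets $S$ asked together with $K(B)$ therefore form a strictly decreasing chain with $P(B)\subseteq S\subsetneq K(B)$. There are at most $|B|$ of them, and so at most $n$ questions in all.

**Forced answers.** If the answer for $(K(B),S)$ is no, then $P(B)\subsetneq S\subseteq K(B)$, so $B$ captures $S$. By Proposition 1, each set $S$ receives at most one no.

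Call a question about $S$ *free* if $S$ is the parent set of some open block and $S$ has not yet received a no. Both conditions can be checked from $\mathcal C$ and the earlier answers. If the first fails, the answer must be no. If the second fails, it must be yes. The answers to the free questions thus determine the whole run, and their sequences form a prefix-free code for the reduced block DAGs.

Suppose that $F$ gives $y$ free yes-answers and $z$ free no-answers. After a free no for $S$, an open block with parent set $S$ must still be closed. That takes a later question about $S$, which is not free. Different free no-answers concern different sets, so $y+2z\le n$.

Now guess the free answers independently, yes with probability $\varphi^{-1}$ and no with probability $\varphi^{-2}=1-\varphi^{-1}$. The codeword of $F$ appears with probability $\varphi^{-y-2z}\ge\varphi^{-n}$. These events are disjoint for different $F$.

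**Proposition 3.** *Every Markov equivalence class on $n$ nodes has at least one and at most $\varphi^n$ sorted members.*

### The Relaxation

We generate sorted DAGs along runs of the topological sorting algorithm of Kahn (1962), which visits a node when its last incoming arc is deleted. Besides the visited set, the DP can remember only a little. We therefore keep the list of pending nodes short by treating the smaller of two subproblems first, as in Quicksort (Hoare 1962). We test for covered arcs by fingerprints, in the spirit of Karp and Rabin (1987).

Fix an integer $k\ge1$ and a prime $q$ with $n^2<q<2n^2$. For a *seed* $r\in\mathbb F_q$, let $h_r(X)=\sum_{x\in X}r^x$. Two distinct subsets of $V$ have equal fingerprints for at most $n$ seeds, since the difference is a nonzero polynomial of degree at most $n$. Add a dummy node $0$ as a parent of every node, and write $G_v^+=G_v+0$.

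**Configurations.** A *configuration* consists of a set $S\subseteq V$ of visited nodes and a stack of *pools*. A pool is a list of at most $2k$ *tasks*. A task $(u,p,c)$ has an owner $u\in S+0$, a pointer $p\in\{0,\dots,n\}$, and a fingerprint $c\in\mathbb F_q$. It records that the arcs from $u$ to the nodes $1,\dots,p$ have been deleted. Accordingly, let

$$D_v=\{u\in S+0: u\text{ has no task, or its pointer is at least }v\}.$$

Initially $S=\emptyset$, and the stack has one pool with the single task $(0,0,0)$. The available steps depend on the top pool.

1. If it is empty, remove it.
2. If it has $2k$ tasks, *split* it into two pools, its first $k$ and its last $k$ tasks. Either may be placed on top of the other.
3. Otherwise let $(u,p,c)$ be its first task. Either remove this task, or *visit* a node $v\notin S$ with $v>p$. A visit raises the pointer to $v$, adds $v$ to $S$, and appends a task $(v,0,c')$ to the pool, for some $c'\in\mathbb F_q$. We call $u$ the *trigger* of $v$.

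The sets $D_v$ only grow, and the trigger of $v$ lies outside $D_v$ just before the visit.

The sum over all pools of $\max\{0,\text{size}-k\}$ starts at zero. A visit raises it by at most one, a split lowers it by $k$, and no other step raises it. So a run has at most $n/k$ splits, and hence $O(n)$ steps.

**Traces.** A *trace* is a run that ends with $S=V$ and an empty stack, and never has more than $2+\log_2n$ pools. Given a seed $r$, the visit in step 3 *allows* a parent set $P\subseteq V-v$ if

- (a) $u\in P+0\subseteq D_v$, where $D_v$ is taken after the step;
- (b) $h_r(P+v)=c'$; and
- (c) $h_r(P)\ne c$ in case $u>v$.

The relaxation $R$ is the set of triples $(r,\tau,G)$ in which $\tau$ is a trace and each $G_v$ is allowed by the visit to $v$. By (a), parents are visited before their children, so $G$ is a DAG. The triple has weight $w(G)$. We next determine which DAGs occur, and how often.

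**Only sorted DAGs occur.** Suppose that $(r,\tau,G)\in R$ and that $u\to v$ is covered with $u>v$. When $u$ is visited, $G_u^+\subseteq D_u\subseteq D_v$. The node $v$ is visited later. Its trigger belongs to $G_v^+=G_u^++u$ and is not yet in $D_v$, so it is $u$. By (b), the task of $u$ has fingerprint $h_r(G_u+u)=h_r(G_v)$. This contradicts (c).

**Each DAG has few traces.** Fix $r$ and $G$. In step 3, call a node $v$ *ready* if $v\notin S$, $v>p$, and $u\in G_v^+\subseteq D_v+u$. By (a), only a ready node can be visited.

Suppose that $v$ is ready, but the step removes the task or visits a larger node. Afterwards $G_v^+\subseteq D_v$ while $v$ is unvisited. Then $v$ can never have a trigger, which is impossible in a triple of $R$. So step 3 must obey the following rule:

> Visit the least ready node, or remove the task if no node is ready.

The fingerprints are determined by (b). Only the splits leave a choice, so at most $2^{n/k}$ traces $\tau$ have $(r,\tau,G)\in R$.

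**Every sorted DAG occurs.** Let $G$ be sorted and follow the rule above, ignoring fingerprints for the moment. The rule preserves the invariant

$$G_v^+\not\subseteq D_v\quad\text{for every unvisited }v.\tag{2}$$

Indeed, a node that first violated (2) would have been ready and passed over. When the stack is empty, (2) says that every unvisited node has an unvisited parent. Since $G$ is acyclic, the run ends with $S=V$.

We now choose the splits so that the stack stays low. For a pool $Q$, let $\operatorname{reach}(Q)$ consist of the nodes $v$ such that $u\in G_v^+$ and $v>p$ for some task $(u,p,c)$ of $Q$, together with all their descendants. By (a), these nodes are unvisited. Conversely, every unvisited node lies in the reach of some pool. To see this, use (2) to follow undeleted arcs backward until a node of $S+0$ is met.

Let the stack be $Q_1,\dots,Q_j$, with $Q_j$ on top. For $0\le i<j$, let $C_i$ be the set of unvisited nodes outside $\operatorname{reach}(Q_1)\cup\dots\cup\operatorname{reach}(Q_i)$. We maintain

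$$|C_i|\le n/2^i.\tag{3}$$

Pools below the top do not change, so each existing $C_i$ only shrinks. When $Q_j$ splits, the reaches of its two halves cover $C_{j-1}$. Put a half that covers at least half of $C_{j-1}$ underneath the other, preferring the first half if both do. Then (3) holds for the new set $C_j$.

A pool is created with at most $k$ tasks. So before it can split at height $j$, a node must be visited while it is on top. That node lies in $C_{j-1}$ just before its visit, because the nodes in the reach of lower pools stay unvisited. By (3), $2^{j-1}\le n$. The height therefore never exceeds $2+\log_2n$, and the run is a trace.

It remains to choose the seed. Each visit with trigger $u>v$ has $G_v\ne G_u+u$, because $G$ is sorted. These at most $n$ pairs of sets exclude at most $n^2<q$ seeds. Take the least remaining seed and set the fingerprints by (b). Then (c) holds as well. This construction is deterministic and takes polynomial time.

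To obtain a *canonical triple* for a class, compute a member from its skeleton and v-structures. Make it sorted by repeatedly reversing the lexicographically first offending covered arc, and apply the construction above. Together with Proposition 3, this gives:

**Proposition 4.** *Every class is represented by at least one and at most $L=q\,2^{n/k}\varphi^n$ triples of $R$. A canonical one, depending only on the class, can be computed from any member in polynomial time.*

### Counting and Sampling

**Parent sets.** For each choice of $v,u,r,c'$, let $f(P)=w_v(P)$ if $v\notin P$, $u\in P+0$, and $h_r(P+v)=c'$. Let $f(P)=0$ otherwise. Compute and store the tables

$$f_0=f,\qquad f_i(X)=f_{i-1}(X)+[i\in X]\,f_{i-1}(X-i)\quad(1\le i\le n).$$

Then $f_n(X)=\sum_{P\subseteq X}f(P)$. Tracing the recurrence backward draws $P\subseteq X$ proportionally to $f(P)$ with at most $n$ coin flips. All tables together take $2^nn^{O(1)}$ time.

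Give each visit the total weight of the parent sets it allows, and every other step weight one. Under (b) we have $h_r(P)=c'-r^v$, so (c) depends only on the step and the seed. The weight of a visit is thus zero if (c) fails or $0\notin D_v$. Otherwise it is $f_n(D_v-0)$.

**The DP phase.** A configuration within the height bound has $O(k\log n)$ tasks, each with $n^{O(1)}$ possible values. So there are $2^nn^{O(k\log n)}$ configurations, each with polynomially many steps. The reachable ones form an acyclic graph, because runs have bounded length.

For each seed and reachable configuration, compute the total weight of the ways to complete a trace, where step weights multiply. A trace visits each node once. The values at the initial configuration therefore sum, over the seeds, to the total weight $Z_R$ of $R$.

**The sampling phase.** Using the stored values, draw a seed, then the steps of a trace, and then the parent sets. This yields a triple with probability $w(G)/Z_R$ in polynomial time. Accept it if it is the canonical triple of the class of $G$.

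A class $\mathcal C$ is proposed and accepted with probability $w(\mathcal C)/Z_R$. Accepted classes thus have exactly the distribution $w(\mathcal C)/Z$. By Proposition 4 and score equivalence, the acceptance probability is

$$\mu=Z/Z_R\ge1/L.$$

To estimate $Z$, make $\lceil12L\epsilon^{-2}\ln(2/\delta)\rceil$ proposals and return $Z_R$ times the fraction accepted. For $\epsilon\le1$, the Chernoff bound gives relative error below $\epsilon/2$ with probability at least $1-\delta$. This is an $(\epsilon,\delta)$-approximation.

Finally, set $k=600$. Then $2^{1/k}\varphi<1.61991$, and the gap to $1.62$ absorbs the polynomial factors.

**Theorem 2.** *Given nonnegative, modular, score-equivalent weights on $n$ nodes with $Z>0$, deterministic preprocessing in $2^{n+O(\log^2n)}$ time and space suffices for the following.*

1. *Independent classes can be drawn exactly from the distribution $w(\mathcal C)/Z$, in $O(1.62^n)$ expected time each.*
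2. *For $0<\epsilon\le1$ and $0<\delta\le1/2$, an $(\epsilon,\delta)$-approximation of $Z$ can be computed in $O(1.62^n\epsilon^{-2}\log\delta^{-1})$ further time.*

### A Lower Bound

With unit weights, $Z\le2^{n^2}$. For a nonempty $T\subseteq V$, let $\psi(T)=4\cdot2^{n^2}$ and $\psi(X)=1$ for $X\ne T$, and put $w_v(P)=\psi(P+v)/\psi(P)$. These weights are invariant under covered reversals, hence score equivalent. A complete DAG on $T$, with all other nodes isolated, has weight $\psi(T)$. So here $Z\ge4\cdot2^{n^2}$.

A $(1,1/4)$-approximation distinguishes this input from the unit weights. When run on the unit weights, the algorithm must therefore read an entry affected by $T$ with probability at least $1/2$. An entry $w_v(P)$ is affected only by $T=P$ and $T=P+v$. Summing over $T$ gives:

**Proposition 5.** *Any algorithm that $(1,1/4)$-approximates $Z$ for all positive, modular, score-equivalent weights reads at least $(2^n-1)/4$ entries in expectation on some input.*

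## 5 Conclusions

For modular, score-equivalent weights, averaging over Markov equivalence classes takes single-exponential time. Exact summation costs only a factor $O(n)$ more than the algorithm of Tian and He (2009) for DAGs. Approximation and exact sampling have the same base 2 as the DP over orders, and need neither linear extension counts nor class sizes. By Proposition 5, this base is optimal for approximation when the indegree is unrestricted.

These are worst-case results, and we report no experiments. Recurrence (1) is simple to implement. The scheme of Section 4 hides a large constant in its $O(\log^2n)$ term and is not practical as it stands.

Three questions remain open. Can the exact sum be computed with a base below 3? Can the preprocessing in Theorem 2 be reduced to $2^nn^{O(1)}$? Can a local condition stronger than sortedness make the time per sample subexponential?
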